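# A Short Proof That the SOCP and SDP Bounds Coincide for a Simultaneously Diagonalizable Quadratic Program with One Quadratic Constraint and Linear Constraints

Claude

*Autonomous unpublished manuscript*

A convex quadratic function is to be minimized subject to one nonconvex quadratic constraint and linear constraints. Zhou proved that, if the two matrices are simultaneously diagonalizable, a second-order cone programming (SOCP) relaxation written in the diagonalizing coordinates has the same value as the semidefinite programming (SDP) relaxation. This paper proves that theorem from one inequality and its equality case. Once the original variable is fixed, both relaxations charge the same explicit price per unit of constraint violation. The proof uses no duality theorem and converts no feasible point of one relaxation into a feasible point of the other. We also give a short proof of a corrected form of Zhou's node bound for the associated branch-and-bound algorithm.

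## 1. Introduction

The problem studied here is

$$
\begin{aligned}
\min\quad & f(x)=x^TQ_0x+q_0^Tx,\\
\text{s.t.}\quad & g(x)=x^TQ_1x+q_1^Tx-c\le 0,\\
& Dx\le d,
\end{aligned}\tag{1}
$$

where $x,q_0,q_1\in\mathbb R^n$, $c\in\mathbb R$, $D\in\mathbb R^{m\times n}$, $d\in\mathbb R^m$, and $Q_0,Q_1$ are real symmetric matrices. As in Zhou [1], $Q_0$ is positive semidefinite and $Q_1$ has a negative eigenvalue throughout. The main theorem of [1] (Theorem 1 there) equates an SOCP bound for (1) with the SDP bound under the following condition.

**Definition 1.** The pair $Q_0,Q_1$ is *simultaneously diagonalizable* (SD) if some nonsingular $F$ makes both $F^TQ_0F$ and $F^TQ_1F$ diagonal.

SOCP relaxations of SD problems were studied by Ben-Tal and den Hertog [2]. Locatelli [3] proved their equivalence with the SDP relaxation for a ball constraint with linear constraints. Wang and Kılınç-Karzan [4, Proposition 1] and Locatelli [5, Theorem 2.1] extended the equivalence to any number of diagonal quadratic constraints. The proof in [5] is the simplest earlier one that I know. Like the proof in [1], it converts solutions in both directions, by taking the diagonal of a matrix and by completing a vector to a matrix.

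A second line of work uses convex combinations of the quadratic functions. Fujie and Kojima [6] described the SDP bound through those combinations that are convex functions. A version of this description is proved in [4, Lemma 1] by conic duality and a minimax theorem, under a definiteness assumption. For problems without linear constraints, Jiang and Li [7] used the S-lemma to reduce to the two extreme multipliers, and Wang and Kılınç-Karzan [8] gave a convex hull proof. The function $\max\{f,f+\gamma g\}$ that appears below is the one in that reformulation, and it is not new. Jiang and Li [9] use both kinds of relaxation in the presence of conic constraints; I have seen only the abstract of that paper.

This paper makes two contributions.

1. We prove Zhou's main theorem at full strength by evaluating both relaxations at once, at each fixed $x$. The boundedness and interior-point assumptions of [1] are not needed.
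2. We bound the number of nodes in Zhou's algorithm, whenever (1) is feasible and the algorithm is well defined, by a standard depth count. The bound implies [1, Theorem 2] when every factor of the product stated there is at least one. Without some such proviso, that statement fails.

Section 2 contains the main proof. Section 3, which is independent of it, treats the algorithm. Section 4 concludes.

*Notations.* We write $M\cdot Z=\operatorname{trace}(M^TZ)$ and $a^+=\max\{a,0\}$, and $e_k$ is the $k$th coordinate vector. The relation $M\succeq0$ means that $M$ is symmetric positive semidefinite. If $M,Z\succeq0$, then $M\cdot Z\ge0$, because $Z$ is a sum of matrices $zz^T$.

## 2. Tightness of the Diagonalization-Based SOCP Relaxation

Let $Q_0,Q_1$ be SD, and let $F$ be any nonsingular matrix that diagonalizes both. After reordering its columns,

$$F^TQ_0F=\operatorname{diag}(\mu_1,\dots,\mu_n),\tag{2}$$

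$$F^TQ_1F=\operatorname{diag}(-\lambda_1,\dots,-\lambda_r,\lambda_{r+1},\dots,\lambda_n),\tag{3}$$

where $r\ge1$, all $\mu_j$ and $\lambda_j$ are nonnegative, and $\lambda_1,\dots,\lambda_r>0$. The SDP relaxation of (1) is

$$
\begin{aligned}
\min\quad & Q_0\cdot X+q_0^Tx,\\
\text{s.t.}\quad & Q_1\cdot X+q_1^Tx\le c,\quad Dx\le d,\quad X\succeq xx^T.
\end{aligned}\tag{4}
$$

Zhou's SOCP relaxation substitutes $x=Fy$ and replaces $y_j^2$ by a new variable $t_j$ for $j\le r$:

$$
\begin{aligned}
\min\quad & \sum_{j\le r}\mu_jt_j+\sum_{j>r}\mu_jy_j^2+q_0^TFy,\\
\text{s.t.}\quad & \sum_{j>r}\lambda_jy_j^2-\sum_{j\le r}\lambda_jt_j+q_1^TFy\le c,\\
& DFy\le d,\qquad y_j^2\le t_j\quad(j\le r).
\end{aligned}\tag{5}
$$

**Theorem 1.** *Under (2) and (3), problems (4) and (5) have the same optimal value. More precisely, let $\gamma=\min_{j\le r}\mu_j/\lambda_j$. For every $x=Fy$ with $Dx\le d$, the minimum of (4) over $X$ and the minimum of (5) over $t$ both equal $f(x)+\gamma g(x)^+$.*

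*Proof.* Fix $x=Fy$, and put $Z=X-xx^T$ and $s_j=t_j-y_j^2$. After subtracting $f(x)$ from each objective, the two problems read

$$
\begin{aligned}
&\min\{\,Q_0\cdot Z \;:\; -Q_1\cdot Z\ge g(x),\ Z\succeq0\,\},\\
&\min\Big\{\sum_{j\le r}\mu_js_j \;:\; \sum_{j\le r}\lambda_js_j\ge g(x),\ s\ge0\Big\}.
\end{aligned}
$$

We have $\mu_j\ge\gamma\lambda_j$ for $j\le r$, and hence $Q_0+\gamma Q_1\succeq0$ by (2) and (3). So, at any feasible point of either problem,

$$\text{objective}\ \ge\ \gamma\times(\text{left side of the constraint})\ \ge\ \gamma g(x).$$

The objective is also nonnegative, so it is at least $\gamma g(x)^+$.

For equality, choose $k\le r$ with $\gamma=\mu_k/\lambda_k$, let $v$ be the $k$th column of $F$, and put $\alpha=g(x)^+/\lambda_k$. At $Z=\alpha vv^T$ and at $s=\alpha e_k$, the left side of the constraint is $\alpha\lambda_k=g(x)^+$ and the objective is $\alpha\mu_k=\gamma g(x)^+$. $\square$

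**Remark 1.** The argument of [5] concerns diagonal data and $n$ auxiliary variables. Obtaining the equality of (4) and (5) from it takes four steps:

- transport the SDP by the congruence $X\mapsto F^{-1}XF^{-T}$;
- convert an SDP solution into an SOCP solution;
- convert an SOCP solution into an SDP solution;
- eliminate the $n-r$ auxiliary variables that (5) lacks.

The proof in [1] merges these steps into two maps with three verifications each. The proof above replaces them by one scalar comparison, tight along one column of $F$, and it also gives the common value and explicit minimizers $X$ and $t$. Since [5] is already short, the saving is in steps more than in lines. It comes from having a single quadratic constraint, and I claim no simplification of the many-constraint results in [4, 5].

The two special cases in [1, Proposition 1] follow from a classical diagonalization argument (see [10]), included for completeness.

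**Proposition 1.** *If $Q_0$ is positive definite or $Q_1$ is negative semidefinite, then the pair is SD, so Theorem 1 applies.*

*Proof.* Take $M=Q_0$ in the first case and $M=Q_0-Q_1$ in the second. Then $M\succeq0$ and $\ker M\subseteq\ker Q_1$. Indeed, in the second case $Mv=0$ forces $v^TQ_1v=0$, and hence $Q_1v=0$.

On a complement of $\ker M$, the matrix $M$ defines an inner product. The spectral theorem gives an $M$-orthonormal basis of this complement in which the form $Q_1$ is diagonal. Append a basis of $\ker M$. The resulting basis diagonalizes $M$ and $Q_1$, and therefore $Q_0$. $\square$

Zhou also defines a relaxation for pairs that need not be SD. Split $Q_1=A-B$ into its positive and negative spectral parts, and take a nonsingular $F$ that satisfies (2) and

$$F^TBF=\operatorname{diag}(\lambda_1,\dots,\lambda_r,0,\dots,0),\qquad\lambda_1,\dots,\lambda_r>0.\tag{6}$$

For $j\le r$, replace $y_j^2$ by $t_j\ge y_j^2$ in these two diagonal forms only. For the tightness theorem, [1] additionally requires $F$ to diagonalize $Q_1$, as we have done. The next example illustrates Theorem 1 and shows that this requirement cannot be dropped.

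**Example 1.** Let

$$f(x)=x_1^2+(x_1+x_2)^2,\qquad g(x)=6-3x_1^2+2x_2^2,\qquad -2\le x_1,x_2\le2.$$

The matrix $F$ with columns $(2,-1)^T$ and $(1,-3)^T$ gives $F^TQ_0F=\operatorname{diag}(5,5)$ and $F^TQ_1F=\operatorname{diag}(-10,15)$. Thus $\gamma=1/2$, and

$$f(x)+\tfrac12g(x)^+\ge f(x)+\tfrac12g(x)=3+\tfrac12(x_1+2x_2)^2\ge3,$$

with equality at $x=0$. Both (4) and (5) therefore have value $3$.

The coordinates $y=(x_1,x_1+x_2)$ satisfy (2) and (6), but not (3). They give the objective $t_1+y_2^2$ and the constraint $2(y_2-y_1)^2-3t_1\le-6$. The point $y=0$, $t_1=2$ is feasible with value $2$, so this relaxation is strictly weaker than (4).

## 3. A Node Bound for the Spatial Branch-and-Bound Algorithm

In this section $F$ need only satisfy (2) and (6). On a box $[l,u]\subset\mathbb R^r$, the algorithm of [1] adds the cuts $t_j\le(l_j+u_j)y_j-l_ju_j$. In terms of $s_j=t_j-y_j^2$, its subproblem is

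$$
\begin{aligned}
\min\quad & f(Fy)+\sum_{j\le r}\mu_js_j,\\
\text{s.t.}\quad & g(Fy)\le\sum_{j\le r}\lambda_js_j,\qquad DFy\le d,\\
& 0\le s_j\le(y_j-l_j)(u_j-y_j)\quad(j\le r).
\end{aligned}\tag{7}
$$

The initial box $[l^0,u^0]$ is given by the ranges of $y_1,\dots,y_r$ on $\{y:DFy\le d\}$. We call the algorithm *well defined* if these ranges are bounded and every feasible subproblem attains its minimum. This is presupposed in [1], and it holds when $\{x:Dx\le d\}$ is nonempty and bounded.

**Definition 2.** Let $\varepsilon>0$. A point $x^*$ is *$\varepsilon$-optimal* if $Dx^*\le d$, $g(x^*)\le\varepsilon$, and $f(x^*)\le f(x)+\varepsilon$ for every feasible point $x$ of (1).

**Algorithm 1** (Zhou [1]). Start with $V^*=+\infty$. To *evaluate* a box, solve (7) on it. If (7) is feasible, record its value $lb$ and a minimizer $(y,s)$. If moreover $g(Fy)\le\varepsilon$ and $f(Fy)<V^*$, set $x^*=Fy$ and $V^*=f(Fy)$.

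1. Evaluate the initial box and put it in a list.
2. If the list is empty, return $x^*$. Otherwise remove a box with least $lb$, and count it as *explored*. If $V^*\le lb+\varepsilon$, return $x^*$.
3. Halve an edge $j$ of this box that maximizes $\lambda_js_j$. Evaluate each half, and list it if its subproblem is feasible and $V^*>lb+\varepsilon$. Go to Step 2.

**Theorem 2.** *Suppose that (1) is feasible and Algorithm 1 is well defined. Put $a_j=(u_j^0-l_j^0)\sqrt{r\lambda_j/\varepsilon}$. The algorithm returns an $\varepsilon$-optimal point after exploring at most $N=\prod_{j\le r}\max\{1,a_j\}$ boxes.*

*Proof.* If the minimizer of a box has $g(Fy)\le\varepsilon$, then $V^*\le f(Fy)\le lb$, and the box is never split. So, whenever edge $j$ is halved,

$$\varepsilon<g(Fy)\le r\lambda_js_j\le r\lambda_j(u_j-l_j)^2/4.$$

At the $h$th halving of edge $j$ along a branch, its length is $2^{1-h}(u_j^0-l_j^0)$, and this inequality gives $2^h<a_j$. Multiplying over the edges shows that the depth $H$ of the tree satisfies $2^H\le N$. At most $2^H-1$ boxes are split, and at most one further box is explored.

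Now let $x=Fy$ be feasible for (1). The leaves cover the initial box, so $(y,0)$ is feasible for (7) on some leaf, and that leaf has $lb\le f(x)$. At termination, every leaf with a feasible subproblem satisfies $V^*\le lb+\varepsilon$, either by the test in Step 3 or by the choice of least $lb$ in Step 2. Hence $V^*\le f(x)+\varepsilon$. In particular $V^*$ is finite, so $x^*$ exists and is $\varepsilon$-optimal. $\square$

The bound printed in [1, Theorem 2] is $\prod_{j\le r}b_j$, where

$$b_j=(u_j^0-l_j^0)\sqrt{r\max_{i\le r}\lambda_i/\varepsilon}\ \ge\ a_j.$$

It follows from Theorem 2 when every $b_j\ge1$. It cannot hold without restriction, since it tends to zero as $\varepsilon$ grows, while the initial box is always explored.

## 4. Conclusion

For an SD instance of (1) with a convex objective, the relaxations (4) and (5) agree because each adds the same penalty $\gamma g(x)^+$ to the objective, where $\gamma$ is the least ratio $\mu_j/\lambda_j$ with $j\le r$. One inequality gives the lower bound for both, and one column of the diagonalizing matrix attains it. The corrected node bound follows by counting how often each edge can be halved.

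## References

[1] J. Zhou, "A new spatial branch and bound algorithm for quadratic program with one quadratic constraint and linear constraints," *Mathematical Problems in Engineering*, vol. 2020, 2020.

[2] A. Ben-Tal and D. den Hertog, "Hidden conic quadratic representation of some nonconvex quadratic optimization problems," *Mathematical Programming*, vol. 143, pp. 1–29, 2014.

[3] M. Locatelli, "Exactness conditions for an SDP relaxation of the extended trust region problem," *Optimization Letters*, vol. 10, pp. 1141–1151, 2016.

[4] A. L. Wang and F. Kılınç-Karzan, "On the tightness of SDP relaxations of QCQPs," arXiv:1911.09195.

[5] M. Locatelli, "KKT-based primal-dual exactness conditions for the Shor relaxation," *Journal of Global Optimization*, vol. 86, pp. 285–301. Numbering follows arXiv:2011.05033.

[6] T. Fujie and M. Kojima, "Semidefinite programming relaxation for nonconvex quadratic programs," *Journal of Global Optimization*, vol. 10, pp. 367–380, 1997.

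[7] R. Jiang and D. Li, "Novel reformulations and efficient algorithms for the generalized trust region subproblem," arXiv:1707.08706.

[8] A. L. Wang and F. Kılınç-Karzan, "The generalized trust region subproblem: solution complexity and convex hull results," arXiv:1907.08843.

[9] R. Jiang and D. Li, "Exactness conditions for semidefinite programming relaxations of generalization of the extended trust region subproblem," *Mathematics of Operations Research*, doi:10.1287/moor.2022.1305.

[10] R. W. Newcomb, "On the simultaneous diagonalization of two semi-definite matrices," *Quarterly of Applied Mathematics*, vol. 19, pp. 144–146, 1961.
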